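# On the critical order of sharpness for the relaxed Gauss-Newton method in convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed Gauss-Newton method of Li and Wang for minimizing $h\circ F$ solves each subproblem up to the error $\|d^{k-1}\|^\alpha$, by a step at most $\eta$ times as long as necessary. Assume Euclidean norms, a Lipschitz derivative $F'$, a regular solution and weak sharp minima of order $s$. We prove that a radius of convergence independent of the dimension can be guaranteed if and only if
$$s<\alpha\mu+\frac{2(\mu-1)}{\eta-1},\qquad \mu=\min\{\alpha,2\}.$$
Below this critical order we find the exact worst-case rates. At and above it, the method admits periodic runs in $R^n$, for large $n$, within distance $e^{-c\sqrt n}$ of a unique solution.

**Key words.** Gauss-Newton method – inexact subproblems – weak sharp minima of order $s$ – lower bound – cycling

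## 1. Introduction

The Gauss-Newton method treats the problem
$$(P)\qquad \min\ h(F(x)),$$
with $h:R^m\to R$ convex and $F:R^n\to R^m$ continuously differentiable, by linearizing $F$ at each iterate and minimizing the resulting convex function. Throughout, the set $C$ of minimizers of $h$ is nonempty and $\min h=0$.

Burke and Ferris [4] obtained local quadratic convergence at a regular point when $C$ is a set of weak sharp minima. Li and Wang [9] showed that sharpness is unnecessary if the subproblems are solved exactly, and Li and Ng [7,8] developed the semilocal theory of the exact method. Li and Wang also introduced a relaxed method, with parameters $\alpha>1$ and $\eta\ge1$. Under weak sharp minima they proved that it converges with order $\min\{2,\sqrt\alpha\}$, under conditions that do not involve the dimension [9, Theorem 3]. Their closing remark asserts the order $\min\{2,\alpha/s\}$ for weak sharp minima of order $s<\alpha$. Inexact methods under higher-order sharpness were later analysed in [5,6], but there the subproblem contains a proximal term. To our knowledge, the relaxed method has not been analysed for $s\ge\alpha$.

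Our purpose is to find how far its convergence theorem extends. The answer is governed by
$$s^*=\alpha\mu+\frac{2(\mu-1)}{\eta-1},\qquad \mu=\min\{\alpha,2\},$$
with $s^*=+\infty$ for $\eta=1$. For example, when $\alpha=\eta=2$ the range $s<2$ of [9] extends to $s<6$ and no further.

In Section 3 we prove local convergence for $s<s^*$, with a radius independent of the dimension. The convergence has order $\min\{2,\sqrt{\alpha/s}\}$ if $s<\alpha$, is linear if $s=\alpha$, and has rate $k^{-\alpha/(s-\alpha)}$ if $s>\alpha$. All three rates are attained. Thus the order in [9, Theorem 3] is optimal, while the order in the closing remark needs a square root. In Section 4 we construct, for every $s\ge s^*$, problems with fixed constants whose periodic runs approach the solution as the dimension grows.

All norms are Euclidean, and $B$ is the closed unit ball. We write $d(x,U)$ for the distance from $x$ to $U$, and for $t\ge0$ we put
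$$C_t=\{y:h(y)\le t\},\qquad E(x,t)=\{d:F(x)+F'(x)d\in C_t\}.$$

## 2. Preliminaries

The following is Relaxation Algorithm 3 of [9].

**Algorithm 1.** Fix $\eta\ge1$, $\alpha>1$, $\Delta\in(0,+\infty]$, a point $x^0$ and a vector $d^{-1}\ne0$. At iteration $k$ the *tolerance* is $\|d^{k-1}\|^\alpha$. Let $D_k$ consist of those $d\in\Delta B$ at which $h(F(x^k)+F'(x^k)d)$ exceeds its minimum over $\Delta B$ by at most the tolerance.

i) If $0\in D_k$, take the *null step* $d^k=\|d^{k-1}\|^{\alpha-1}d^{k-1}$. Otherwise take a *serious step*, that is, any $d^k\in D_k$ with $\|d^k\|\le\eta\,d(0,D_k)$.

ii) Put $x^{k+1}=x^k+d^k$.

A *run* is any sequence obtainable in this way. No step of a run is zero.

**Definition 1.** *$C$ is a set of weak sharp minima of order $s\ge1$, with constant $\lambda>0$, if*
$$h(y)\ge\lambda\,d(y,C)^s\quad\text{whenever } d(y,C)\le1. \tag{1}$$

By convexity, replacing the radius 1 by another, as in [9], only changes $\lambda$. Convexity also shows that $h(y)<\lambda$ forces $d(y,C)\le1$. Moving from $y$ towards its projection on $C$, we obtain for $0<t'\le t<\lambda$ and $y\in C_t$
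$$d(y,C_{t'})\le(1-t'/t)\,d(y,C)\le\lambda^{-1/s}(t-t')\,t^{1/s-1}. \tag{2}$$

**Definition 2** [4]. *A point $\bar x$ is regular if no $w\neq0$ satisfies both $F'(\bar x)^Tw=0$ and $\langle w,c-F(\bar x)\rangle\le0$ for all $c\in C$.*

We need the usual error bound simultaneously for all level sets. The argument is essentially Robinson's [10].

**Proposition 1.** *If $\bar x$ is regular, there are $\delta,\beta>0$ such that*
$$d(w,E(x,t))\le\beta\,d(F(x)+F'(x)w,C_t)\qquad(x\in\bar x+\delta B,\ w\in B,\ t\ge0). \tag{3}$$

*Proof.* By separation, $0$ is interior to $C-F(\bar x)-F'(\bar x)R^n$, and hence to the convex hull of finitely many points of this set. By continuity there are $a,b,\delta>0$ with $aB\subset C-F(x)-F'(x)(bB)$ for $x\in\bar x+\delta B$.

Let $y=F(x)+F'(x)w$, let $y'$ be its projection on $C_t$, and suppose $r=\|y-y'\|>0$. Choose $c\in C$ and $w_1\in bB$ with $c-F(x)-F'(x)w_1=a(y-y')/r$. For $q=r/(a+r)$,
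$$F(x)+F'(x)\big((1-q)w+qw_1\big)=(1-q)y'+qc\in C_t .$$
So (3) holds with $\beta=(1+b)/a$. □

An exact projection onto a convex set does not increase the distance to any point of the set. The next lemma is the substitute for approximate projections, and it is the source of the term $2/(\eta-1)$ in $s^*$. Put $\theta_0=(\eta-1)/2$.

**Lemma 1.** *Let $S$ be closed and convex, $w+d\in S$ and $\|d\|\le\eta\,d(w,S)$. Then for every $q\in(0,1]$,*
$$\|w+d\|\le q^{-\theta_0}\|w\|+\eta\,d(qw,S).$$

*Proof.* Put $g=d(w,S)$ and $\epsilon=d(qw,S)$. The assertion is clear if $g\le\epsilon$, so let $g'=g-\epsilon>0$. There is a unit vector $u$ with $\langle u,z-w\rangle\le-g$ for all $z\in S$. Hence $\langle u,d\rangle\le-g$, and $c_1=\langle u,w\rangle$ satisfies $g'\le(1-q)c_1$.

The vector $d'=(g'/g)d$ satisfies $\|d-d'\|\le\eta\epsilon$, $\|d'\|\le\eta g'$ and $\langle u,d'\rangle\le-g'$. Its component orthogonal to $u$ therefore has length at most $\chi g'$, where $\chi=\sqrt{\eta^2-1}$. With $c_2=\|w-c_1u\|$, expanding the square gives
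$$\|w+d'\|^2\le(c_1-g')^2+(c_2+\chi g')^2.$$
Let $X(t)=c_1e^{-t}$ and $Y(t)=c_2+\chi c_1(1-e^{-t})$. Since $2\chi XY\le(\eta+1)X^2+(\eta-1)Y^2$,
$$(X^2+Y^2)'=-2X^2+2\chi XY\le(\eta-1)(X^2+Y^2).$$
Integrating up to the time at which $e^{-t}=1-g'/c_1\ge q$ yields $\|w+d'\|^2\le q^{1-\eta}\|w\|^2$. □

## 3. Convergence below the critical order

For $s\ge\alpha$ the step lengths need not contract, and the tolerance may rise after a step. The main task is to bound the distance travelled before the tolerance returns to its former level.

**Theorem 1.** *Let $F(\bar x)\in C$, and assume that*

a) *(1) holds with $1\le s<s^*$;*

b) *(3) holds, as it does when $\bar x$ is regular;*

c) *on $\bar x+\delta B$, the derivative $F'$ is bounded by $L$ and Lipschitz with constant $L$.*

*Then there is $r_0>0$, depending only on $\alpha,\eta,\Delta,s,\lambda,\beta,\delta,L$, such that every run with $\|x^0-\bar x\|\le r_0$ and $\|d^{-1}\|\le r_0$ converges to a point $x^*$ with $F(x^*)\in C$. Moreover, for some $q\in(0,1)$,*
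$$\|x^k-x^*\|=\begin{cases}O(q^{p^k}),\quad p=\min\{2,\sqrt{\alpha/s}\},& s<\alpha,\\ O(q^k),& s=\alpha,\\ O(k^{-\alpha/(s-\alpha)}),& s>\alpha.\end{cases}$$

*Proof.* The condition $s<s^*$ means $1+s\theta_0<\mu(1+\alpha\theta_0)$. So we can fix $\theta>\theta_0$ and $\nu$ with
$$1<\nu<\min\Big\{\mu,\ \mu\,\frac{1+\alpha\theta}{1+s\theta}\Big\}. \tag{4}$$
The letter $K$ denotes varying constants that depend only on the listed data. We take $\sigma\le\min\{\delta,1/2\}$ sufficiently small in terms of these data; $K$ does not depend on $\sigma$.

Suppose that $\|d^{-1}\|\le\sigma$ and $x^0,\dots,x^{\bar k}\in\bar x+\sigma B$. We shall prove
$$\sum_{l=k}^{\bar k}\|d^l\|\le K\big(\|d^k\|+\|d^{k-1}\|^{\alpha/s}\big),\qquad 0\le k\le\bar k. \tag{5}$$

*Step 1. Consecutive serious steps.* By (3), $d(0,E(x^k,0))\le\beta L\sigma<\Delta$. Thus each subproblem has minimum $0$, and $d(0,D_k)=d(0,E(x^k,\|d^{k-1}\|^\alpha))$. All steps have length at most $K\sigma$. The null steps immediately following a step $d$ have total length at most $2\|d\|^\alpha\le\|d\|$.

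Number the serious iterations among $0,\dots,\bar k$ by $i=1,\dots,I$. Denote their points, steps, step lengths and tolerances by $x_i,d_i,\ell_i,t_i$. By (3),
$$\ell_i\le\eta\beta\,d(F(x_i),C_{t_i}). \tag{6}$$
For $i<I$, the bound on null steps and Taylor's formula give
$$\|x_{i+1}-x_i-d_i\|\le2\ell_i^\alpha,\qquad d(F(x_{i+1}),C_{t_i})\le K\ell_i^\mu,\qquad t_{i+1}\le\ell_i^\alpha. \tag{7}$$

Let $i^+$ be the least $j>i$ with $t_j\le t_i$, or $I+1$ if there is none. We claim that
$$R_i:=\sum_{i<j<i^+}\ell_j\le\ell_i^\nu. \tag{8}$$
If (8) holds for an index $j$ with $j^+\le I$, then (7) gives
$$\|x_{j^+}-x_j-d_j\|+d(F(x_{j^+}),C_{t_j})\le K\ell_j^\nu, \tag{9}$$
and so, by (6) and (2),
$$\ell_{j^+}\le K\ell_j^\nu+K(t_j-t_{j^+})\,t_j^{1/s-1}. \tag{10}$$

*Step 2. Proof of (8).* We use downward induction on $i$, starting from $R_I=0$. Assume (8) for all indices larger than $i$. Put $\xi=\ell_i^\mu$ and $a=x_{i+1}$. By (6) and (7), the first two terms of $R_i$, when present, are at most $K\xi$. Since $\nu<\mu$, we may assume $i+2<i^+$.

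Define $j_1=i+2$ and $j_{l+1}=j_l^+$ for as long as these indices are less than $i^+$. Put
$$u_l=\ell_{j_l},\qquad \tau_l=t_{j_l}-t_i>0,\qquad q_l=\tau_{l+1}/\tau_l\le1,\qquad \rho_l=\|x_{j_l}+d_{j_l}-a\|.$$
By (7) and the induction hypothesis,
$$u_1+\rho_1\le K\xi,\qquad \tau_1\le K\xi^\alpha,\qquad R_i\le K\xi+2\sum_lu_l. \tag{11}$$

Let $x=x_{j_{l+1}}$ and $w=x-a$. Then $\|w\|\le2\sigma$, and $\|w\|\le\rho_l+Ku_l^\nu$ by (9). From (3), (9), (7) and Taylor's formula we obtain points
$$w'\in E(x,t_{j_l}),\quad\|w'\|\le Ku_l^\nu,\qquad w''\in E(x,t_i),\quad\|w''+w\|\le K(\xi+\|w\|^2).$$
By convexity, $q_lw'+(1-q_l)w''\in E(x,t_{j_{l+1}})$. So the set $S=w+E(x,t_{j_{l+1}})$ satisfies
$$d(q_lw,S)\le Ku_l^\nu+K(1-q_l)(\xi+\sigma\rho_l).$$
Lemma 1 and the inequality $u_{l+1}\le\eta\,d(w,S)$ now give
$$\rho_{l+1}\le q_l^{-\theta_0}(\rho_l+Ku_l^\nu)+K(1-q_l)(\xi+\sigma\rho_l),$$
$$u_{l+1}\le Ku_l^\nu+K(1-q_l)(\xi+\rho_l). \tag{12}$$

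For $\kappa\in(0,1)$ put $M_l=\rho_l+\kappa u_l+\xi/\kappa$. If $\sigma$ is small in terms of $\kappa$, the last two inequalities imply
$$M_{l+1}\le\big(q_l^{-\theta_0}+K_1\kappa(1-q_l)\big)M_l,$$
with $K_1$ independent of $\kappa$. Fix $\kappa$ with $K_1\kappa\le\theta-\theta_0$. Then $M_{l+1}\le q_l^{-\theta}M_l$, so $M_l\tau_l^\theta\le K\xi^{1+\alpha\theta}$ by (11). Combining this with (12) and (10), and using $\tau_l\le t_{j_l}$, we find
$$u_{l+1}\le\tfrac12u_l+K(1-q_l)\min\big\{\xi^{1+\alpha\theta}\tau_l^{-\theta},\ \tau_l^{1/s}\big\}.$$

For any $v>0$, telescoping shows that the sum of $1-q_l$ over those $l$ with $v<\tau_l\le2v$ is at most 2. As a function of $\tau_l$, the minimum has peak value $\xi^{(1+\alpha\theta)/(1+s\theta)}$, and it decays geometrically over the dyadic intervals on both sides of the peak. Summing and using (11), we get
$$R_i\le K\xi+K\xi^{(1+\alpha\theta)/(1+s\theta)}.$$
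By (4) this is at most $\ell_i^\nu$ when $\sigma$ is small. Hence (8) holds.

*Step 3. Convergence.* Apply (10) along the chain $i,i^+,(i^+)^+,\dots$, and sum over dyadic ranges of the tolerance in the same way. With (8) this gives
$$\sum_{j\ge i}\ell_j\le K(\ell_i+t_i^{1/s}),$$
which proves (5) for serious iterations. If iteration $k$ is null, then $d(F(x^k),C)\le K\|d^{k-1}\|^{\alpha/s}$ by (1). The next serious step, if there is one, thus has length at most $K\|d^{k-1}\|^{\alpha/s}$ and tolerance at most $\|d^{k-1}\|^\alpha$. So (5) holds in this case too.

Since $\|d^0\|\le Kr_0$, inequality (5) with $k=0$ gives $\|x^{\bar k+1}-\bar x\|\le K(r_0+r_0^{\alpha/s})\le\sigma$ for small $r_0$. By induction the whole run stays in $\bar x+\sigma B$, and (5) holds with $\bar k=\infty$. The run therefore converges to some $x^*$, with $\|x^k-x^*\|\le T_k:=\sum_{l\ge k}\|d^l\|$.

Put $\gamma=\alpha/s$. For both kinds of step, (1) yields
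$$d(F(x^{k+1}),C)\le K\big(\|d^{k-1}\|^\gamma+\|d^k\|^2\big). \tag{13}$$
In particular $F(x^*)\in C$.

*Step 4. Rates.* Let $\gamma>1$. By (13), $\|d^{k+1}\|\le K(\|d^{k-1}\|^\gamma+\|d^k\|^\mu)$. Since $p^2\le\gamma$ and $p\le\mu$, the numbers $m_k=\max\{\|d^k\|,\|d^{k-1}\|^p\}$ satisfy $m_{k+1}\le Km_k^p$. Also $m_k\to0$ and $T_k\le Km_k$, which gives the first rate.

Let $\gamma\le1$. Then (5) gives $T_{k-1}\le K(T_{k-1}-T_{k+1})^\gamma$, that is,
$$T_{k+1}\le T_{k-1}-c\,T_{k-1}^{1/\gamma}$$
for some $c>0$. For $\gamma=1$ this is the linear rate. For $\gamma<1$ and $\chi=1/\gamma-1$, convexity of $t^{-\chi}$ gives $T_{k+1}^{-\chi}\ge T_{k-1}^{-\chi}+c\chi$. Hence $T_k=O(k^{-1/\chi})$. □

*Remark.* Summing distances between level sets under a growth condition is familiar from [3], and the treatment of the tail sums for $\gamma\le1$ follows [1]. The restriction $s<s^*$ enters only through (8). If the tolerance in Algorithm 1 is replaced by $\min_{j<k}\|d^j\|^\alpha$, then $i^+=i+1$ and (8) is trivial. For this modified algorithm the same proof, with $\nu=\mu$, gives Theorem 1 for every $s\ge1$.

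None of the three rates for Algorithm 1 can be improved, even in one dimension.

**Theorem 2.** *Let $\alpha>1$, $s\ge1$ and $h(y)=|y|^s$ on $R$. Let $F(x)=x$ if $\alpha\le4s$, and $F(x)=x+x^2$ otherwise. There are runs converging to $0$, with $|x^0|+|d^{-1}|$ arbitrarily small and all steps serious and of least norm, such that for some $c>0$ and $q\in(0,1)$ and all $k\ge1$,*
$$|x^k|\ge\begin{cases}c\,q^{p^k},\quad p=\min\{2,\sqrt{\alpha/s}\},& s<\alpha,\\ c\,2^{-k},& s=\alpha,\\ c\,k^{-\alpha/(s-\alpha)},& s>\alpha.\end{cases}$$

*Proof.* Put $\gamma=\alpha/s$, and first let $F(x)=x$. Any small, positive, strictly decreasing solution of
$$z_{k+2}=(z_k-z_{k+1})^\gamma \tag{14}$$
gives a run with serious least-norm steps, namely $x^k=z_{k+1}$ with $d^{-1}=z_1-z_0$.

Suppose $\gamma\le1$. Solve $z_k=z_{k+1}+z_{k+2}^{1/\gamma}$ backwards from $z_N=z_{N+1}=t$, choosing $t$ by continuity so that $z_0$ has a prescribed small positive value. A diagonal limit as $N\to\infty$ gives a nonnegative, nonincreasing solution of (14). If one term vanished, so would all later ones, and then all earlier ones. Hence the solution is positive, and by (14) it decreases strictly to $0$.

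We have $z_k-z_{k+1}\le z_{k+1}^{1/\gamma}$. For $\gamma=1$ this gives $z_{k+1}\ge z_k/2$. For $\gamma<1$ it gives $z_{k+1}^{-\chi}-z_k^{-\chi}\le\chi$, where $\chi=1/\gamma-1$. These imply the last two bounds.

Suppose $1<\gamma\le4$. Put $b_k=-\ln z_k$ and $A=\gamma\ln2/(\gamma-1)$. Start with $b_0\ge A/(\sqrt\gamma-1)$ large and $b_1=\sqrt\gamma\,b_0$. Then
$$\gamma^{k/2}b_0\le b_k\le\gamma^{k/2}(b_0+A)-A$$
for all $k$. Indeed, these bounds for $k$ and $k+1$ imply $b_{k+1}-b_k\ge\ln2$. Hence $\gamma b_k\le b_{k+2}\le\gamma(b_k+\ln2)$, which gives them for $k+2$.

Finally let $\gamma>4$ and $F(x)=x+x^2$. Put $y_k=F(x^k)$ and $v_k=|d^{k-1}|^\gamma$. Start with $x^0>0$ small and $v_0\le y_0/2$. If $x^k>0$ is small and $v_k\le y_k/2$, then the least-norm step is $d^k=-(y_k-v_k)/(1+2x^k)$. Thus $y_k/4\le|d^k|\le y_k$ and
$$y_k^2/16\le y_{k+1}=v_k+|d^k|^2\le3y_k/4.$$
Moreover $x^{k+1}>0$ and $v_{k+1}\le|d^k|^2/2\le y_{k+1}/2$. By induction $x^k\to0$ and $x^k\ge y_k/2\ge8(y_0/16)^{2^k}$. □

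*Remark.* For $s=1$, Theorem 2 shows that the order in [9, Theorem 3] is exact. It also shows that the order $\min\{2,\alpha/s\}$ stated in the last remark of [9] fails whenever $1<\alpha/s<4$.

## 4. Cycling at and above the critical order

We now show that the excursions estimated in (8) can sustain themselves when $s\ge s^*$. A step of length about $r$ leaves an error of order $r^\mu$. A long series of short steps then follows a spiral, on which Lemma 1 is asymptotically tight, and enlarges this error to $r$ again. The use of a path that keeps turning into new directions goes back to Baillon's example for gradient flows [2].

**Theorem 3.** *Let $\alpha>1$, $\eta>1$, $\Delta\in(0,+\infty]$ and $s\ge s^*$. There are $\lambda,c>0$ such that for every sufficiently large $n$ one can find a convex $h:R^n\to R$ and a map $F:R^n\to R^n$ with the following properties.*

a) *$C=\{0\}$, and $h(y)\ge\lambda\|y\|^s$ for all $y$.*

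b) *$F$ is the identity if $\alpha\le2$, and a quadratic diffeomorphism fixing $0$ if $\alpha>2$. The point $\bar x=0$ is regular, and hypotheses b) and c) of Theorem 1 hold with $\delta=1$ and $\beta=L=3$.*

c) *Algorithm 1 has a nonconstant periodic run with $\|x^k\|+\|d^{k-1}\|\le e^{-c\sqrt n}$ for all $k\ge0$.*

*Proof.* Put $a=\sqrt{(\eta-1)/(\eta+1)}$ and $b=1/a-a$, so that
$$\frac{1+a^2}{ab}=\eta,\qquad \frac ba=\frac2{\eta-1}. \tag{15}$$
We first fix a small $\zeta>0$, depending only on $\alpha$ and $\eta$, and then take $N=n-3$ large. Constants in $O(\cdot)$ depend only on $\alpha$ and $\eta$. Define $T,r,\xi,\rho_0$ by
$$T=\tfrac\pi2\sqrt N,\qquad r^{1-\mu}=\zeta^3(1+e^{aT}),\qquad \xi=\zeta^2r^\mu,\qquad \rho_0=\zeta\xi.$$
Then $4r\le e^{-c\sqrt n}$ for a suitable $c>0$ and all large $n$.

*Step 1. The spiral.* For $0\le\phi\le T$, let $\omega(\phi)\in R^{N+1}$ have the coordinates
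$$\binom Nj^{1/2}\cos^{N-j}(\phi/\sqrt N)\,\sin^j(\phi/\sqrt N),\qquad 0\le j\le N.$$
Then $\langle\omega(\phi),\omega(\psi)\rangle=G(\psi-\phi)$, where $G(\tau)=\cos^N(\tau/\sqrt N)\in[0,1]$. In particular, $\omega(\phi)$ and $\omega'(\phi)$ are orthonormal. We have $G'(\tau)\le-\tau G(\tau)$ on $[0,T]$ and $G'(\tau)\le-\tau$ on $[-T,0]$. Since $1-\tau/a\le e^{-\tau/a}$, it follows that
$$G(\tau)+G'(\tau)/a\le e^{-\tau/a},\qquad|\tau|\le T. \tag{16}$$

Put
$$\rho(\phi)=\rho_0(1+e^{a\phi}),\qquad y(\phi)=\rho(\phi)\omega(\phi),\qquad t(\phi)=\Gamma e^{-\phi/a}\rho(\phi),$$
where $\Gamma$ is chosen so that $t(0)=(\zeta\rho_0)^\alpha$. Then $\rho(T)=r$, and
$$a/2\le\rho'/\rho\le a,\qquad (\ln t)'=-(b+a\rho_0/\rho). \tag{17}$$
Also $t(T)\ge\frac12t(0)e^{-bT}$ and $e^{-aT}\ge\zeta^3r^{\mu-1}$. By (15), therefore,
$$t(T)\ge c_\zeta\,r^{s^*}, \tag{18}$$
with $c_\zeta>0$ independent of $N$.

Define the linear forms
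$$\Lambda_\phi(y)=\Gamma e^{-\phi/a}\,\langle\omega(\phi)-a^{-1}\omega'(\phi),\,y\rangle .$$
By (16), for all $\phi,\psi\in[0,T]$,
$$\Lambda_\phi(y(\psi))\le t(\psi),\qquad \Lambda_\phi(y(\phi))=t(\phi),\qquad \|\Lambda_\phi\|=\frac{t(\phi)\sqrt{1+a^2}}{a\rho(\phi)}. \tag{19}$$

*Step 2. The points of the cycle.* We choose points on the spiral in reverse order, so that the step lengths produce the required tolerances. Put $\phi_0=T$ and $t_{-1}=\zeta t(T)$, and write $y_j=y(\phi_j)$ and $t_j=t(\phi_j)$ for $j\ge0$. While $\phi_j\ge1$, choose $\phi_{j+1}\in(0,\phi_j)$ with
$$\|y_{j+1}-y_j\|^\alpha=t_{j-1}. \tag{20}$$
This is possible by continuity, because $t_{j-1}^{1/\alpha}\le\zeta\rho_0$ and $\|y(0)-y_j\|\ge a\rho_0$. The spiral has finite length and each chord has length at least $t_{-1}^{1/\alpha}$. So the process stops at some $J\ge1$ with $\phi_J<1$.

Each chord is at least as long as the corresponding increment of $\rho$. By (17),
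$$\phi_{j-1}-\phi_j\le\frac{2\zeta}a\,\frac{\rho_0}{\rho(\phi_j)},\qquad1\le j\le J. \tag{21}$$
In particular $t_J\le2t_{J-1}$ and $\phi_{J-1}\le2$.

Write $R^n=R^{N+1}\oplus Rv_1\oplus Rv_2$ orthogonally, with unit vectors $v_1,v_2$. Put $u=-\omega(T)$, so that $y_0=-ru$. With $\ell=t_{J-1}^{1/\alpha}\le\zeta^2\xi$, define
$$P_0=\xi u,\qquad P_1=y_J+3\ell v_1,\qquad P_2=y_J+\ell v_1,\qquad \varepsilon_1=\|P_1-P_0\|^\alpha.$$
Since $\|P_1\|=O(\zeta\xi)$, we have $\varepsilon_1=(1+O(\zeta))\xi^\alpha\ge t(0)$.

*Step 3. The problem.* Let $g$ be the maximum of the linear forms
$$\Lambda_\phi\ \ (0\le\phi\le T),\qquad \Lambda^0=\langle u,\cdot\rangle,\qquad \Lambda^1=\frac{\varepsilon_1}{\ell}\langle v_1,\cdot\rangle,\qquad \Lambda^2=-\frac{t_0}r\langle u,\cdot\rangle.$$
It does not depend on the $v_2$-coordinate. By (19) and $0\le G\le1$,
$$g(y_j)=t_j,\qquad g(P_1)=3\varepsilon_1,\qquad g(P_2)=\varepsilon_1. \tag{22}$$
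Set $\lambda=2^{-s}\zeta c_\zeta$ and
$$h(y)=\max\{g(y),\lambda\|y\|^s\},\qquad F(x)=\begin{cases}x,&\alpha\le2,\\ x+\langle v_2,x\rangle^2u,&\alpha>2.\end{cases}$$
In the second case $F'(x)^{\pm1}=I\pm2\langle v_2,x\rangle uv_2^T$. Thus a) and b) hold.

*Step 4. The run.* We say that the run is *at $P$* if $F(x)=P+zv_2$ with $P\perp v_2$. We shall have $z=0$ if $\alpha\le2$, and $z\in\{0,\zeta r\}$ otherwise. A step $d\perp v_2$ changes both $F$ and its linearization by exactly $d$.

All points and steps below have norm at most $2r$, and all tolerances are at least $t_{-1}$. For large $N$, therefore, the bound $\Delta$ is inactive and each subproblem has minimum $0$. By (18) and $s\ge s^*$, we have $\lambda(2r)^s\le t_{-1}$, so the second term of $h$ never exceeds the tolerance at these points.

Each of our forms $\Lambda$ vanishes on $v_2$, whence $\|\Lambda\circ F'(x)\|\le\|\Lambda\|\sqrt{1+4z^2}$. Consequently, at $P$ with tolerance $\varepsilon$, a vector $d$ is an admissible serious step if $g(F(x)+F'(x)d)\le\varepsilon$ and one of the forms satisfies $\Lambda(P)>\varepsilon$ and
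$$Q:=\frac{\|d\|\,\|\Lambda\|\sqrt{1+4z^2}}{\Lambda(P)-\varepsilon}\le\eta .$$
Start at $x^0=y_0$ with $d^{-1}=y_0-y_1$. By (20) the tolerance is $\zeta t_0$.

*(i) From $y_0$ to $P_0$.* Suppose $\alpha\le2$. By continuity, choose $\vartheta\in(0,r^{\alpha-1})$ with $((1-\vartheta)r)^\alpha-\vartheta r=\xi$. Step to $\vartheta y_0$, where $g=\vartheta t_0\le\zeta t_0$. The form $\Lambda^2$ gives $Q\le1/(1-\zeta)$. The new tolerance $((1-\vartheta)r)^\alpha$ exceeds $\zeta t_0$, so a null step follows, and it ends at $P_0$. The tolerance there is $\varepsilon_0=(1+O(\zeta))r^{\alpha^2}$.

Suppose $\alpha>2$. Let $z'$ be the other element of $\{0,\zeta r\}$, and take
$$d=-y_0+(z'-z)v_2-2z(z'-z)u.$$
Then $F(x)+F'(x)d=z'v_2$, where $g=0$, while $F(x+d)=P_0+z'v_2$. The form $\Lambda^2$ gives $Q=1+O(\zeta)$. The new tolerance is $\varepsilon_0=(1+O(\zeta))r^\alpha$.

In both cases $3\varepsilon_1\le\varepsilon_0\le\zeta\xi$ for large $N$.

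*(ii) From $P_0$ to $y_J$.* Step to $P_1$, where $g=3\varepsilon_1\le\varepsilon_0$. The form $\Lambda^0$ gives $Q=1+O(\zeta)$, and the tolerance becomes $\varepsilon_1$.

Next step to $P_2$, where $g=\varepsilon_1$. The form $\Lambda^1$ gives $Q=\sqrt{1+4z^2}$. The tolerance becomes $(2\ell)^\alpha$, which is at least $t_J$ and is $O(\zeta\varepsilon_1)$.

Then step to $y_J$, where $g=t_J$. The form $\Lambda^1$ gives $Q=1+O(\zeta)$, and the tolerance becomes $\ell^\alpha=t_{J-1}$.

*(iii) From $y_J$ to $y_0$.* At $y_j$ with tolerance $t_{j-1}$, where $j\ge1$, step to $y_{j-1}$. There $g=t_{j-1}$, and by (20) the next tolerance is $t_{j-2}$. It remains to bound $Q$.

Put $\tau=\phi_{j-1}-\phi_j$ and $\epsilon=\rho_0/\rho(\phi_j)$. By (21), $\tau=O(\zeta\epsilon)$. Also $z^2\le\zeta\epsilon$ for large $N$, since $z\ne0$ only if $\mu=2$, and then $\epsilon\ge\zeta^3r$. By (17),
$$\|y_{j-1}-y_j\|\le\tau e^{a\tau}\sqrt{1+a^2}\,\rho(\phi_j),\qquad t_{j-1}\le e^{-(b+a\epsilon/2)\tau}\,t_j.$$
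For the form $\Lambda_{\phi_j}$, relations (19) and (15) now give
$$Q\le\frac{(1+a^2)(1+O(\zeta\epsilon))}{a(b+a\epsilon/2)}=\eta\,\frac{1+O(\zeta\epsilon)}{1+a\epsilon/(2b)}\le\eta,$$
because $\zeta$ is small.

The run is now back at $y_0$, and its last step was $y_0-y_1$. After two such rounds $z$ also has its initial value. The run is therefore periodic, which proves c). □

Theorem 1 holds with the same proof in Hilbert spaces, provided $h$ is continuous and (3) is assumed. There the failure for $s\ge s^*$ occurs for a single problem.

**Corollary 1.** *Let $\alpha>1$, $\eta>1$ and $s\ge s^*$. On a separable Hilbert space there are a continuous convex $h$ satisfying (1) and a polynomial map $F$ of degree at most two with the following properties. The only solution of $(P)$ is $0$, hypotheses b) and c) of Theorem 1 hold at $0$, and every neighborhood of $0$ contains a nonconstant periodic run.*

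*Proof.* Let $F_n$ and $g_n$ be the maps constructed above. The norms of $\Lambda_\phi$, $\Lambda^1$ and $\Lambda^2$ tend to zero as $n\to\infty$; for $\Lambda^1$ this follows from $\ell\ge t(2)^{1/\alpha}$. So $g_n$ is 1-Lipschitz for large $n$. On the Hilbert sum of the corresponding spaces, put
$$F=\bigoplus_nF_n,\qquad h(y)=\max\Big\{\lambda\|y\|^s,\ \sup_ng_n(y^{(n)})\Big\},$$
where $y^{(n)}$ is the component of $y$ in $R^n$. The constants $\lambda,\beta,\delta,L$ are unchanged. Each periodic run remains admissible in its own summand, with the same forms and the same quotients $Q$. □

*Remark.* Theorems 1 and 3 together show that a radius depending only on the constants of the problem exists, for all values of those constants, precisely when $s<s^*$. The cycles use the freedom in the choice of step that $\eta>1$ allows; for $\eta=1$, Theorem 1 covers every $s$. When $\alpha>2$ the cycles contain no null step, so changing the null-step rule would not remove them. In a fixed finite dimension, Theorem 3 bounds the radius from above and does not assert that it is zero.
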